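# Representative Systems with Disjoint Boxes: An Iteration Bound in Terms of the Accuracy Exists for Three Criteria but Not for Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

The box algorithm of Hamacher, Pedersen and Ruzika covers the nondominated set of a discrete bicriteria problem by disjoint boxes of area at most $\Delta$, each containing a nondominated point. It solves $\mathcal O(A/\Delta)$ subproblems, where $A$ is the area of the starting box. We determine the numbers $Q$ of criteria for which a bound depending on $A/\Delta$ alone is possible. Area is replaced by volume, the starting box is given, and the problem is accessed through scalarizations.

For $Q=3$, $\mathcal O((A/\Delta)^{3/2})$ lexicographic ε-constraint problems suffice. For every fixed $Q\ge4$ and every sufficiently small fixed ratio $\Delta/A$, the worst-case number of subproblems is $\Theta(N^{\lfloor (Q-1)/2\rfloor})$, where $N$ is the number of nondominated points.

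The lower bound holds for randomized algorithms using arbitrary convex scalarizations. For $Q=4$ it already applies to $\Delta=A/50$, although fifty boxes always suffice.

**Keywords:** Multiple objective optimization; representative systems; box algorithm; scalarization; oracle complexity.

## 1 Introduction

We consider discrete problems with $Q$ criteria,

$$\min\ f(x)=(f_1(x),\dots,f_Q(x))\quad\text{s.t. } x\in\mathcal X,$$

where $\mathcal X$ is finite and $\mathcal Y:=f(\mathcal X)\subseteq\mathbb Z^Q$. We write $y\leqq z$ or $y<z$ if the weak or strict inequality holds in every coordinate. Componentwise minimum and maximum are denoted by $\wedge$ and $\vee$. The *nondominated set* $\mathcal Y_N$ consists of the $\leqq$-minimal points of $\mathcal Y$. Constants in asymptotic notation may depend on $Q$.

Throughout, a *starting box* $\prod_i[0,W_i]\supseteq\mathcal Y_N$ with positive integers $W_i$ is part of the input. Its volume is $A$, the accuracy satisfies $0<\Delta\le A$, and $k:=\lceil A/\Delta\rceil$.

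A *Δ-representation* is a finite list of closed axis-parallel boxes, each with a *representing point*, with the following properties.

1. **Accuracy.** The boxes cover $\mathcal Y_N$, and each has volume at most $\Delta$.
2. **Zero error.** Each representing point is nondominated and lies in its box.
3. **Disjointness.** The interiors of the boxes are pairwise disjoint.

For $Q=2$, Hamacher, Pedersen and Ruzika [6] compute such a list in $\mathcal O(A/\Delta)$ iterations. They require the first two properties, and the third holds because their boxes arise by splitting and discarding. The appeal of their bound is that the effort depends on the relative accuracy only, however large $\mathcal Y_N$ is. They propose $Q$-dimensional boxes as an extension and name the computation of the starting box as its difficulty.

The later box methods known to us relax these requirements or enumerate $\mathcal Y_N$. Kuhn and Ruzika [10] treat three criteria and bound the iterations needed for a given coverage error, but their representing points may be dominated. Dächert and Teichert [2] and Eichfelder and Warnow [4] treat any number of criteria, with overlapping boxes measured by their shortest edge. Warnow [12] compares such measures. If $|\mathcal Y_N|=N$, complete enumeration takes $\mathcal O(N)$ subproblems for three criteria (Dächert and Klamroth [1]) and $\mathcal O(N^{\lfloor Q/2\rfloor})$ in general (Klamroth, Lacour and Vanderpooten [9]).

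We show that a guarantee of the kind given in [6] exists for three criteria and no more, even though the starting box is supplied for free. The scalarizations in the statement are defined in Section 2.

**Theorem 1.1** *Let $s:=\lfloor (Q-1)/2\rfloor$.*

*a) For $Q=3$, a Δ-representation can be computed with $\mathcal O((A/\Delta)^{3/2})$ lexicographic ε-constraint problems.*

*b) For $Q\ge4$ and $|\mathcal Y_N|\le N$, it can be computed with $\mathcal O(\frac A\Delta N^{s})$ such problems.*

*c) For every $Q\ge4$ there are $\delta_Q,c_Q>0$ such that the following holds for all $0<\delta\le\delta_Q$ and all sufficiently large $N$. Suppose an algorithm accesses the problem only through convex scalarizations. Suppose it returns a $\delta A$-representation with probability at least $2/3$ whenever $|\mathcal Y_N|\le N$. Then it solves at least $c_QN^{s}$ subproblems in the worst case. One can take $\delta_4=1/50$.*

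Parts b) and c) match for every fixed ratio $\Delta/A\le\delta_Q$. We do not claim that the exponent in a) is optimal.

Section 2 describes the subproblems. The algorithms are given in Section 3 and the lower bound in Section 4. Section 5 discusses the role of the individual quality requirements, and Section 6 lists open questions.

## 2 The scalarizations

For an ordering $\pi$ of the criteria and $\varepsilon\in\mathbb Z^Q$, the *lexicographic ε-constraint problem* is

$$\operatorname{lex\,min}\ (f_{\pi(1)}(x),\dots,f_{\pi(Q)}(x))\quad\text{s.t. } f(x)\leqq\varepsilon,\ x\in\mathcal X. \tag{$P_{\pi,\varepsilon}$}$$

Its optimal image is nondominated, because a dominating point would be feasible and lexicographically smaller. It is feasible if and only if some $y\in\mathcal Y_N$ satisfies $y\leqq\varepsilon$.

A *convex scalarization* is given by a convex set $C\subseteq\mathbb R^Q$ and convex functions $\varphi_1,\dots,\varphi_r$ on $C$. It returns the point of $\mathcal Y\cap C$ that lexicographically minimizes

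$$\Phi(y):=(\varphi_1(y),\dots,\varphi_r(y),y_1,\dots,y_Q),$$

or reports infeasibility. The last $Q$ entries only break ties. This class contains $P_{\pi,\varepsilon}$, weighted sums and Tchebycheff problems, with arbitrary lower and upper bounds on the criteria. An algorithm may choose its subproblems adaptively and sees only the returned criterion vectors.

We use one known result.

**Theorem 2.1** ([9, Section 2.5]) *Consider a discrete problem with $p\ge2$ criteria and at most $N$ nondominated points. Suppose a routine returns, for a given $u$, a nondominated point $y<u$ or reports that there is none. Then all nondominated points can be generated with $\mathcal O(N^{\lfloor p/2\rfloor})$ calls of this routine.*

## 3 Two box algorithms

In this section we identify a box that has integer vertices with its set of integer points. Both algorithms return boxes that are disjoint even as closed sets.

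### 3.1 Three criteria: the search

Let $m:=\lceil\sqrt k\,\rceil$. Split $\{0,\dots,W_3\}$ into at most $k$ intervals of length at most $W_3/k$, called *layers*. Split $\Pi:=[0,W_1]\times[0,W_2]$ into a grid of at most $m\times m$ *cells* with side lengths at most $W_1/m$ and $W_2/m$.

For $z\in\mathbb Z^3$ let $\bar z:=(z_1,z_2)$. The *quadrant* of $v\in\Pi$ is $v^\uparrow:=\{p\in\Pi:v\leqq p\}$.

Algorithm 1 sweeps through the layers and creates points of $\Pi$ called *corners*. Each corner has one or three nondominated points as *witnesses*. We call one pass through lines 4–11 a *step*.

**Algorithm 1** Search for three criteria.

> 1: $D\leftarrow\emptyset$.
> 2: **for** each layer $\Lambda$ in increasing order **do**
> 3: &emsp;**for** each cell $G$ in lexicographic order **do**
> 4: &emsp;&emsp;Let $Z:=\{z\in\mathcal Y_N:z_3\in\Lambda,\ \bar z\in G\setminus D\}$. If $Z=\emptyset$, go to the next cell.
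> 5: &emsp;&emsp;Find the lexicographic minima $a$ and $b$ of $Z$ for the orderings $(1,2,3)$ and $(2,1,3)$.
> 6: &emsp;&emsp;**if** some $c\in Z$ has $c_1<b_1$ and $c_2<a_2$ **then**
> 7: &emsp;&emsp;&emsp;Create the corner $(a_1,b_2)$ with witnesses $a,b,c$.
> 8: &emsp;&emsp;**else**
> 9: &emsp;&emsp;&emsp;Create the corner $\bar a$ with witness $a$ and, if $b\ne a$, the corner $\bar b$ with witness $b$.
> 10: &emsp;&emsp;**end if**
> 11: &emsp;&emsp;Add the quadrants of the new corners to $D$.

The set $Z$ is never enumerated. Proposition 3.2 explains how $a$, $b$ and $c$ are found.

**Proposition 3.1**

*a) After the step for $(\Lambda,G)$, every $z\in\mathcal Y_N\cap(G\times\Lambda)$ satisfies $\bar z\in D$.*

*b) If $z$ is a witness of $v$, then $\bar z\in v^\uparrow$. Moreover, $\bar z\notin w^\uparrow$ for every other corner $w$ created in the same or an earlier layer.*

**Proof:**
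a) Every $z\in Z$ has $z_1\ge a_1$ and $z_2\ge b_2$, which settles the case of line 7. In the case of line 9, we also have $z_1\ge b_1$ or $z_2\ge a_2$. Hence $\bar z\in\bar b^\uparrow\cup\bar a^\uparrow$.

b) The first claim is clear. For corners $w$ of earlier steps, the second follows from $z\in Z$. If line 9 creates two corners, they are distinct, because distinct nondominated points have distinct projections. They are then incomparable by the choice of $a$ and $b$. A corner from a later step of the same layer lies in a lexicographically later cell, so it exceeds $\bar z$ in some coordinate. □

**Proposition 3.2** *Algorithm 1 can be carried out with $\mathcal O(k^{3/2})$ problems $P_{\pi,\varepsilon}$.*

**Proof:**
In the step for $(\Lambda,G)$, let $u$ be a maximal point of $G\setminus D$. Consider $z\in\mathcal Y_N$ with $z\leqq(u,\max\Lambda)$. The layer and cell of $z$ belong to the current step or an earlier one. Since $D$ is a union of quadrants and $u\notin D$, we have $\bar z\notin D$. By Proposition 3.1a), $z$ belongs to the current step, so $z\in Z$. Consequently,

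$$Z=\bigcup_u\{z\in\mathcal Y_N:z\leqq(u,\max\Lambda)\},$$

where $u$ runs through the maximal points of $G\setminus D$. Call $u$ *active* if its set in this union is nonempty.

When a point $u$ occurs for the first time, we lexicographically minimize $(f_3,f_1,f_2)$ subject to $f(x)\leqq(u,W_3)$ and store the answer. This tells us in every step whether $u$ is active.

Two further problems for each active $u$ yield $a$ and $b$. One more for each active $u$, with the additional bounds $f_1\le b_1-1$ and $f_2\le a_2-1$, decides line 6. By Proposition 3.1a), an active point belongs to $D$ after the step and never occurs again. Thus each distinct point $u$ costs at most four problems.

Put $H:=m^2+2km$. The grid of sets $G\times\Lambda$ has at most $H$ diagonals in direction $(1,1,1)$. At most one set on each diagonal meets $\mathcal Y_N$. Hence at most $2H$ corners are created. The points $u$ are of three kinds.

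- *Upper right vertices of cells.* There are at most $m^2$.
- *Points on neither the top nor the right side of their cell.* These are maximal in $\Pi\setminus D$. Adding a quadrant to $D$ creates at most two new maximal points, so there are at most $4H$.
- *All other points.* A step has at most two, and only if $G$ is partly but not completely covered by $D$. Such a cell is either completely covered by the end of the layer, which happens once per cell, or is still partly covered then. At any time at most $2m$ cells are partly covered, since each diagonal of the planar grid contains at most one. This gives at most $2H$ points.

The total is $\mathcal O(H)=\mathcal O(k^{3/2})$. □

### 3.2 Three criteria: the boxes

The following construction is in the spirit of the disjoint boxes associated with three-dimensional orthogonal surfaces, see Felsner and Francis [5].

Let $\Lambda(v)$ be the layer in which the corner $v$ is created. Call $v$ *live* in a layer $\Lambda$ if it is a minimal element of the set of corners created in the layers up to and including $\Lambda$. By Proposition 3.1b), $v$ is live in $\Lambda(v)$. The layers in which it is live form an interval starting there. Define

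$$R(v):=v^\uparrow\setminus\bigcup\{w^\uparrow: w\text{ is created before }v\text{ and is live in }\Lambda(v)\}.$$

Each such $w$ is incomparable with $v$. It therefore removes from $v^\uparrow$ a half-plane $p_1\ge w_1$ or $p_2\ge w_2$. Thus $R(v)$ is a rectangle with lower left vertex $v$. By Proposition 3.1b), it contains the projections of the witnesses of $v$.

If $v$ has one witness, we output the box $R(v)\times\Lambda(v)$ with this witness.

If $v$ has witnesses $a,b,c$, we split $R(v)$ into the three rectangles

$$R_a:=R(v)\cap\{p_1<b_1,\ p_2\ge a_2\},\qquad R_b:=R(v)\cap\{p_1\ge b_1\},$$

$$R_c:=[a_1,b_1-1]\times[b_2,a_2-1]=v^\uparrow\setminus(\bar a^\uparrow\cup\bar b^\uparrow).$$

We output $R_a\times\Lambda(v)$ with $a$, and $R_b\times\Lambda(v)$ with $b$. With $c$ we output the *column* of $v$, which is the product of $R_c$ with the union of all layers in which $v$ is live.

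**Theorem 3.1** *These boxes form a Δ-representation.*

**Proof:**
Each box contains its representing point. A box inside one layer has volume at most $A/k\le\Delta$. The rectangle $R_c$ lies in one cell, so a column has volume at most $A/m^2\le\Delta$.

The boxes of one corner are disjoint. Suppose boxes of two corners meet the same layer, where $w$ is created before $v$. Both corners are live in that layer, so $w$ is live in $\Lambda(v)$. Then $R(v)\cap w^\uparrow=\emptyset$, and the two boxes have disjoint projections.

Finally, let $y\in\mathcal Y_N$ lie in the layer $\Lambda$. By Proposition 3.1a), $\bar y$ lies in the quadrant of a corner that is live in $\Lambda$. Let $v$ be the first such corner in order of creation.

If $\Lambda(v)=\Lambda$, then $\bar y\in R(v)$ and $y$ is covered. Otherwise every witness $z$ of $v$ has $z_3<y_3$. Since $y$ is nondominated, $\bar y\notin\bar z^\uparrow$. Hence $v$ has three witnesses and $\bar y\in R_c$, so $y$ lies in the column of $v$. □

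Together with Proposition 3.2, this proves Theorem 1.1a).

### 3.3 More than three criteria

Here we cut slabs off the top of the starting box. To find their representing points we use the reduction of nadir values to problems with $Q-1$ criteria, due to Ehrgott and Tenfelde-Podehl [3].

**Proof of Theorem 1.1b):**
Given $t$, we first show how to find a point $y\in\mathcal Y_N$ that maximizes $y_Q$ subject to $y_Q\le t$. Consider the reduced problem with criteria $f_1,\dots,f_{Q-1}$ and the constraint $f_Q\le t$. Each of its nondominated points is the projection of exactly one point of $\mathcal Y_N$.

The projection of $y$ is among them. Otherwise it would be dominated by the projection of some $z\in\mathcal Y_N$ with $z_Q\le t$. The maximality of $y_Q$ gives $z_Q\le y_Q$, so $z$ would dominate $y$.

The problem $P_{\pi,\varepsilon}$ with $\pi=(1,\dots,Q)$ and $\varepsilon_Q=t$ provides the routine of Theorem 2.1 for the reduced problem. Hence $\mathcal O(N^s)$ calls find $y$ or show that it does not exist.

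Now let $\ell:=\lfloor W_Q/k\rfloor$ and start with $t=W_Q$. Find $y$ and output it with the box $\prod_{i<Q}[0,W_i]\times[y_Q-\ell,y_Q]$. Set $t:=y_Q-\ell-1$ and repeat as long as $y$ exists. This produces a Δ-representation with at most $k$ boxes. □

## 4 The lower bound

We first describe the idea for $Q=4$. Place a tiny staircase with many steps near $(6,6,0,0)$, in the first two coordinates. Additional nondominated points near $(6,6,3,8)$ and $(6,6,8,3)$ can be hidden in any of its steps.

An algorithm that does not inspect the steps individually must cover both locations. Small boxes covering them must take their representing points from this staircase, and disjointness forces them to be the same box. That box then reaches $(6,6,8,8)$.

A second staircase near $(0,0,6,6)$, in the last two coordinates, forces a box reaching $(8,8,6,6)$. The two boxes cross near $(6,6,6,6)$, which is a contradiction.

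Two ingredients below are known. Staircases in disjoint coordinate pairs give the standard examples with many maximal empty orthants, see Kaplan et al. [8]. Proposition 4.2 is a hiding set argument in the sense of Kaibel and Weltge [7].

### 4.1 Obstructions

Let $\mathcal S$ be a finite set of points of $\mathbb R^Q$, called *sites*. Each site has a *label*, which is a set of two coordinates. Let $\mathcal T$ be a finite set of *test points*. A site $\alpha$ is *incident* to $y\in\mathcal T$ if $\alpha_i=y_i$ on the label of $\alpha$ and $\alpha_i<y_i$ in all other coordinates. We require:

- **(C1)** Each test point is incident to exactly $s$ sites, and their labels are pairwise disjoint. Each site is incident to some test point.
- **(C2)** If $\alpha$ is not incident to $y$, then $\alpha_i>y_i$ for some $i$.
- **(C3)** The test points are pairwise incomparable.

An *assignment* maps every test point to an incident site. For a site $\beta$ that is used, let $U_\beta$ be the componentwise maximum of the test points assigned to it. We say that $\beta$ *reaches* a different site $\alpha$ if $\alpha<U_\beta$, or if some test point assigned to $\beta$ is incident to $\alpha$. Two used sites *conflict* if each reaches the other.

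The pair $(\mathcal S,\mathcal T)$ is an *obstruction* if it satisfies (C1)–(C3) and every assignment has a conflict.

We may assume the following for some integer $W$.

- **(C4)** All sites and test points are integer points of $[0,W-1]^Q$, and test points have positive coordinates. A test point differs in every coordinate from each site not incident to it.

To see this, regard as independent variables all coordinates of sites and the *free* coordinates of test points, meaning those outside the labels of the incident sites. The other coordinates of a test point are copied from its incident sites. All remaining conditions, including conflicts, rest on finitely many strict inequalities. We can therefore perturb the variables to distinct rationals, and then translate and scale.

Let $\mu$ be the least volume of the following boxes, where $e_i$ is the $i$-th unit vector:

1. boxes spanned by a test point and a site not incident to it;
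2. boxes spanned by a test point and a point $We_i$;
3. boxes $[\alpha\wedge\beta,U_\beta]$, where $\alpha$ and $\beta$ conflict in some assignment.

All their sides have length at least one. For the third kind, either $\alpha<U_\beta$, or $\alpha$ and $\beta$ have disjoint labels and are incident to a common test point $y\leqq U_\beta$. In both cases $\alpha\wedge\beta<U_\beta$.

**Theorem 4.1** *If an obstruction satisfying (C4) exists, then the conclusion of Theorem 1.1c) holds for any positive $\delta_Q<0.95\,\mu/W^Q$.*

### 4.2 From obstructions to hard instances

Fix a prime $q>2s|\mathcal T|+2$. For an integer $n\ge1$, put $L:=40Qqn$. The starting box is $[0,LW]^Q$. For a site $\alpha$ with label $\{i,i'\}$, $i<i'$, let $d_\alpha:=e_i-e_{i'}$. The *base points* of $\alpha$ are

$$L\alpha+qt\,d_\alpha,\qquad t=0,\dots,n.$$

Let $\mathcal Y^0$ consist of all integer points of the starting box that lie componentwise above a base point or an *axis point* $LWe_i$.

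For $g\in\{0,\dots,n-1\}^{\mathcal S}$, define the *hidden points*

$$y^{g,j}:=Ly+\sum_{\alpha\text{ incident to }y}(qg_\alpha+j)\,d_\alpha,\qquad y\in\mathcal T,\quad j=1,\dots,q-1.$$

Let $\mathcal Y^g$ be $\mathcal Y^0$ together with these points. Each of these sets is an instance, with $f$ the identity.

Base points and hidden points differ from $L\alpha$ and $Ly$, respectively, by at most $qn=L/(40Q)$ in each coordinate. By Bernoulli's inequality, this gives the following estimate.

**(V)** If one of the boxes defining $\mu$ is scaled by $L$ and each facet is moved by at most $qn$, its volume is still at least
$$(1-\tfrac1{20Q})^QL^Q\mu\ \ge\ 0.95\,L^Q\mu\ >\ \delta_QA.$$

The hidden points are nondominated in $\mathcal Y^g$. Indeed, no axis point lies below a hidden point. By (C2), neither does a base point of a nonincident site. A base point of an incident site differs from the hidden point, on the label, by a nonzero multiple of $(1,-1)$. Finally, hidden points of different test points are incomparable by (C3), and those of the same test point have equal coordinate sums.

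Each instance has at most $(n+1)|\mathcal S|+Q+q|\mathcal T|$ nondominated points. Its lexicographic optima are the axis points, since every other point has at least two positive coordinates. The starting box is thus spanned by the lexicographic optima and is the exact bounding box of the nondominated set.

**Proposition 4.1** *For $\Delta\le\delta_QA$ and any $g$, no list is a Δ-representation of both $\mathcal Y^0$ and $\mathcal Y^g$.*

**Proof:**
Suppose such a list exists. It covers all hidden points, and each representing point is a base point or an axis point. By (V), a box containing $y^{g,j}$ is represented by a base point $L\alpha+qt\,d_\alpha$ of a site $\alpha$ incident to $y$. Call it a *left* box of $\alpha$ if $t\le g_\alpha$, and a *right* box otherwise.

All left boxes of $\alpha$ contain a common unit cube. On the label, this cube is spanned by $L\alpha+qg_\alpha d_\alpha$ and $L\alpha+(qg_\alpha+1)d_\alpha$. In each other coordinate it is $[L\alpha_i,L\alpha_i+1]$. By disjointness, $\alpha$ has at most one left box. Likewise it has at most one right box.

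For fixed $y$, the points $y^{g,1},\dots,y^{g,q-1}$ are therefore covered by at most $2s$ boxes, each containing an interval of them. So for all but at most $2s$ values of $j\in\{1,\dots,q-2\}$, one box contains both $y^{g,j}$ and $y^{g,j+1}$. By the choice of $q$, some $j$ has this property for every $y\in\mathcal T$.

Fix this $j$ and corresponding boxes $B(y)$. Assign $y$ to the site that supplies the representing point of $B(y)$.

Let $\tilde y$ be the midpoint of $y^{g,j}$ and $y^{g,j+1}$, decreased by $\frac12$ in the free coordinates of $y$. Let $\tilde\alpha$ be $L\alpha+(qg_\alpha+j+\frac12)d_\alpha$, increased by $\frac12$ outside the label of $\alpha$.

If $y$ is assigned to $\alpha$, then $\tilde y$ and $\tilde\alpha$ are interior points of $B(y)$. Hence all test points assigned to $\alpha$ have the same box $B_\alpha$. Its interior contains $\tilde\alpha$ and the componentwise maximum $\tilde U_\alpha$ of the corresponding points $\tilde y$.

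Let $\alpha$ and $\beta$ conflict. Both cases in the definition of reaching give $\tilde\alpha\leqq\tilde U_\beta$, and symmetrically $\tilde\beta\leqq\tilde U_\alpha$. Thus $\tilde\alpha\vee\tilde\beta$ lies in both $[\tilde\alpha,\tilde U_\alpha]$ and $[\tilde\beta,\tilde U_\beta]$. It is an interior point of both boxes, so $B_\alpha=B_\beta$.

This box contains base points of $\alpha$ and $\beta$, and a hidden point of every test point assigned to $\beta$. By (V), applied to $[\alpha\wedge\beta,U_\beta]$, its volume exceeds $\Delta$. This is a contradiction. □

A convex scalarization $(C,\Phi)$ *exposes* a point $p$ if $p\in C$ and $\Phi(p)$ is lexicographically smaller than $\Phi(z)$ for all $z\in\mathcal Y^0\cap C$. If its answers on $\mathcal Y^0$ and $\mathcal Y^g$ differ, then it exposes a hidden point of $\mathcal Y^g$.

**Proposition 4.2** *For fixed $y$ and $j$, a convex scalarization exposes at most one of the $n^s$ points $y^{g,j}$.*

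**Proof:**
Suppose it exposes two of them, $p$ and $p'$. Write
$$p'-p=q^r\sum_\alpha w_\alpha d_\alpha,$$
where the sum is over the sites incident to $y$, $r\ge1$, and some integer coefficient $w_\beta$ is not divisible by $q$. Choose $i\in\{1,\dots,q-1\}$ with $j+iw_\beta\equiv0\pmod q$.

Then $z:=p+i\sum_\alpha w_\alpha d_\alpha$ is an integer point of the segment from $p$ to $p'$. Its coefficient of $d_\beta$ is a multiple of $q$ between $0$ and $qn$. Hence $z$ lies above a base point of $\beta$, and $z\in\mathcal Y^0\cap C$.

By convexity, $\Phi(z)$ is componentwise at most a convex combination of $\Phi(p)$ and $\Phi(p')$. It is therefore lexicographically at most the larger of the two, a contradiction. □

**Proof of Theorem 4.1:**
Suppose the algorithm solves at most $\nu$ subproblems. Choose $g$ uniformly at random, and run the algorithm on $\mathcal Y^0$ and $\mathcal Y^g$ with the same random bits.

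Both runs succeed with probability at least $1/3$. In that event their outputs differ by Proposition 4.1. Some subproblem of the run on $\mathcal Y^0$ then exposes a hidden point of $\mathcal Y^g$.

The run on $\mathcal Y^0$ is independent of $g$. By Proposition 4.2, the event has probability at most $\nu q|\mathcal T|/n^s$. Hence
$$\nu\ge \frac{n^s}{3q|\mathcal T|}.$$
Take the largest $n$ with $(n+1)|\mathcal S|+Q+q|\mathcal T|\le N$. □

### 4.3 An even number of criteria

**Proposition 4.3** *An obstruction exists for $Q=2s+2$, $s\ge1$.*

**Proof:**
Split the coordinates into pairs $P_0,\dots,P_s$. The site $\alpha_t$ has label $P_t$, equals $(6,6)$ on $P_t$, and is zero elsewhere. The test points $y_t^+$ and $y_t^-$ equal $(8,3)$ and $(3,8)$, respectively, on $P_t$, and $(6,6)$ on every other pair. Both are incident exactly to the sites other than $\alpha_t$. Conditions (C1)–(C4) hold with $W=10$.

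Suppose an assignment has no conflict. Then $y_t^+$ and $y_t^-$ are assigned to the same site, since two different sites would reach each other by incidence. This site reaches $\alpha_t$, because the maximum of the two test points exceeds $\alpha_t$ in every coordinate. It reaches all remaining sites by incidence.

So for every $t$, some site different from $\alpha_t$ reaches all other sites. There must be at least two such sites, and they conflict. □

For $Q=4$, the boxes defining $\mu$ have volumes $216$, $576$, $2016$ and $2304$. Since $0.95\cdot216/10^4>1/50$, we may take $\delta_4=1/50$.

### 4.4 An odd number of criteria

Now each test point has only one free coordinate. We use many copies of the four-dimensional example and make their test points incident to additional *auxiliary* sites, which are shared between copies. A surrounding grid of *outer* sites prevents the auxiliary sites from resolving all the conflicts.

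**Proposition 4.4** *An obstruction exists for $Q=2s+1$, $s\ge2$.*

**Proof:**
Number the coordinates $0,\dots,2s$, and let $P_l:=\{2l-1,2l\}$ for $l=1,\dots,s$. A point has *position* $t$ in $P_l$ if these two coordinates equal $(t,-t)$. Put $M:=100(s+1)$ and $\kappa:=5s^2$. Call the value $-(\kappa+1)M$ *low*. It is smaller than every coordinate of every test point below.

*Outer points.* For $1\le l\le s$ and $1\le a\le\kappa$, the outer site $\alpha_{l,a}$ has label $P_l$, has position $Ma$ in $P_l$, and is low elsewhere. For each $(a_1,\dots,a_s)\in\{1,\dots,\kappa\}^s$ there is an outer test point. It has position $Ma_m$ in each $P_m$ and value $100$ in coordinate $0$.

*Gadgets.* For each $l$, write $P_l=\{i_1,i_2\}$ and fix one of the other pairs, $\{i_3,i_4\}$. For each $h\in\{1,\dots,\kappa-1\}^s$ there is a gadget $(l,h)$. Its centre has value $0$ in coordinate $0$ and position $Mh_m+100l$ in every $P_m$. The gadget consists of two sites $\gamma,\gamma'$ and four test points, with the following offsets from the centre.

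| | $0$ | $i_1$ | $i_2$ | $i_3$ | $i_4$ | others | label |
|---|---|---|---|---|---|---|---|
| $\gamma$ | 3 | 3 | 0 | 0 | 0 | 0 | $\{0,i_1\}$ |
| $\gamma'$ | 0 | 0 | 3 | 3 | 0 | 0 | $\{i_2,i_3\}$ |
| $y^1$ | 3 | 3 | 2 | 4 | 3 | 1 | |
| $y^2$ | 3 | 3 | 4 | 2 | 5 | 1 | |
| $y^3$ | 2 | 4 | 3 | 3 | 5 | 1 | |
| $y^4$ | 4 | 2 | 3 | 3 | 3 | 1 | |

*Auxiliary sites.* A *row* consists of the $\kappa-1$ gadgets with given $l$ and given $(h_m)_{m\ne l}$. For a fixed type $\tau\in\{1,2,3,4\}$, the points $y^\tau$ of one row agree outside $P_l$.

For each row and each $\tau$ we add $s-1$ auxiliary sites. One has label $\{i_3,i_4\}$ if $\tau\le2$, and label $\{0,i_4\}$ if $\tau\ge3$. The labels of the others are the $s-2$ pairs different from $P_l$ and $\{i_3,i_4\}$. Each of these sites agrees with $y^\tau$ on its label, is low on $P_l$, and equals $y^\tau_i-\frac12$ in every other coordinate $i$. A row thus has $4(s-1)$ auxiliary sites.

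*Verification of (C1)–(C3).* An outer test point is incident to $s$ outer sites. A point $y^\tau$ is incident to $\gamma$ or $\gamma'$ and to its $s-1$ auxiliary sites. In both cases the labels are disjoint. It remains to show that no other site or test point lies below a test point.

All positions of outer points and centres are multiples of $100$. Two points within maximum distance $5$ of different such positions in a pair are incomparable. A position determines whether it belongs to outer points or to a centre, and it determines $a_m$, or $l$ and $h_m$, respectively. This has the following consequences.

- An outer site lies only below its incident outer test points.
- An outer test point lies below no other test point.
- A point of a gadget can lie only below test points of that gadget.
- An auxiliary site can lie only below test points of its row. Here we use $s\ge2$.

On the coordinates $0,i_3,i_4$, the offsets of $y^1,\dots,y^4$ are distinct integer vectors with sum $10$. For $\tau\ne\tau'$, the point $y^\tau$ therefore exceeds $y^{\tau'}$ by at least one in one of these coordinates. So neither $y^\tau$ nor an auxiliary site of type $\tau$ lies below a point $y^{\tau'}$ of the row. Finally, the table shows that $\gamma$ is not below $y^3$ or $y^4$, and $\gamma'$ is not below $y^1$ or $y^2$.

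*Every assignment has a conflict.* Suppose an assignment has none. Say that $\alpha_{l,a}$ *spans* the row $(l,(h_m)_{m\ne l})$ if, for every $m\ne l$, it is assigned an outer test point with $a_m\le h_m$ and one with $a_m\ge h_m+1$.

In that case every auxiliary site $\beta$ of the row satisfies $\beta<U_{\alpha_{l,a}}$. On $P_l$, the site $\beta$ is low. In coordinate $0$ it is below $100$. On $P_m$ with $m\ne l$, it is strictly below $(M(h_m+1),-Mh_m)$. Hence an outer site reaches all auxiliary sites of each row that it spans.

Consider a used outer site $\alpha_{l,a}$. For $m\ne l$, let $n_m\le\kappa$ be the number of integers in the smallest interval containing the indices $a_m$ of its assigned test points. The site is assigned at most $\prod_{m\ne l}n_m$ test points. The number of rows it spans is

$$\prod_{m\ne l}(n_m-1)\ \ge\ \prod_{m\ne l}n_m-(s-1)\kappa^{s-2}.$$

There are $\kappa^s$ outer test points and $s\kappa$ outer sites. Hence there are at least $\kappa^s-s(s-1)\kappa^{s-1}$ pairs consisting of a site and a row it spans. There are fewer than $s\kappa^{s-1}$ rows. Some row is therefore spanned by more than $\kappa/s-(s-1)=4s+1$ sites.

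Fix this row and spanning sites $\alpha_{l,b_1},\dots,\alpha_{l,b_{4s}}$ with $b_1<\dots<b_{4s}$. Select the $4s-1$ gadgets of the row with $h_l\in\{b_1,\dots,b_{4s-1}\}$.

Suppose an auxiliary site $\beta$ is assigned test points from two selected gadgets, with $h_l=b$ and $h_l=b'>b$. On $P_l$, the first coordinate of $U_\beta$ then exceeds $Mb'$. The second exceeds $-M(b+1)\ge-Mb'$. Since $\alpha_{l,b'}$ is low elsewhere, $\alpha_{l,b'}<U_\beta$. Thus $\beta$ and $\alpha_{l,b'}$ conflict.

Each of the $4(s-1)$ auxiliary sites therefore serves at most one selected gadget. In some selected gadget, no test point is assigned to an auxiliary site. There $y^1,y^2$ are assigned to $\gamma$, and $y^3,y^4$ to $\gamma'$. In offsets,

$$U_\gamma=(3,3,4,4,5,1,\dots,1)>\gamma',\qquad U_{\gamma'}=(4,4,3,3,5,1,\dots,1)>\gamma .$$

Hence $\gamma$ and $\gamma'$ conflict, a contradiction. □

Theorem 4.1 and Propositions 4.3 and 4.4 prove Theorem 1.1c).

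## 5 Quality of the box representation

The lower bound arises from the combination of the three requirements in Section 1, as the following observations show.

**Cardinality.** A Δ-representation with at most $k$ boxes always exists: cut the starting box into $k$ slabs and keep those that meet $\mathcal Y_N$. For $Q\ge4$, the difficulty is thus to find a valid list, and not that the list must be long.

For $Q=3$, cardinality alone gives the lower bound $\Omega((A/\Delta)^{2/3})$. Take all nonnegative integer points with coordinate sum $W$, where $W\ge A/\Delta$. There are more than $W^2/2$ of them. A box with integer vertices and side lengths $a\le b\le c$ contains at most $(a+1)(b+1)$ of these points. If its volume is at most $\Delta$, this number is at most $\max\{W+1,\,4\Delta^{2/3}\}$.

**Error.** Suppose representing points need only be feasible. Then $k$ convex scalarizations suffice for every $Q$, namely one feasibility problem for each slab.

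**Disjointness.** Suppose boxes may overlap and share representing points. Then a grid argument in the manner of Papadimitriou and Yannakakis [11] needs only $k^{Q-1}$ subproblems.

Split the range of each $f_i$, $i<Q$, into at most $k$ intervals of length at most $W_i/k$. For each product of intervals, solve $P_{\pi,\varepsilon}$ with $f_Q$ first and the upper endpoints as bounds. For $y\in\mathcal Y_N$, the answer $r$ for the product containing $(y_1,\dots,y_{Q-1})$ has $r_Q\le y_Q$. Either $r=y$, or $r_i>y_i$ for some $i<Q$. In both cases $r$ and $y$ lie in a common slab of volume at most $\Delta$.

## 6 Conclusion and Further Research

With a given starting box and access through convex scalarizations, disjoint boxes with nondominated representing points can be computed within a bound depending only on $A/\Delta$ if and only if $Q\le3$. For fixed $Q\ge4$ and a small fixed ratio $\Delta/A$, the worst-case effort is $\Theta(N^{\lfloor (Q-1)/2\rfloor})$. In this model, an extension of the box algorithm that keeps an iteration bound like that of [6] must therefore allow overlapping boxes or give up a nondominated representing point in every box.

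Three questions remain. For three criteria, the best exponent of $A/\Delta$ is open. Our algorithm achieves $3/2$, while the number of representing points may have to grow with exponent $2/3$. For four or more criteria, we have not determined the joint dependence on $N$ and $A/\Delta$, nor the largest admissible $\delta_Q$. Finally, the lower bound concerns algorithms that see the problem only through scalarizations. It does not exclude faster methods that exploit the structure of particular feasible sets, such as network flows.
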